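# A One-Ratio Proof of the Information Theoretic Bounds on Negative Log Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Lastras-Montaño (2019) showed that finding the best prior for a latent variable model is the same problem as minimizing a rate-distortion Lagrangian, and gave a separate argument for a lower bound on the negative log likelihood. We obtain both results from one observation: by definition, the difference between the two objectives is the expected logarithm of a single ratio. Jensen's inequality for this ratio gives one half of the equivalence and the lower bound. Jensen's inequality for its reciprocal gives the other half. The proof needs no evidence lower bound, double minimization or decomposition of KL divergence. It covers every measurable latent space and does not assume that an optimal prior exists.

## 1 Introduction

Suppose a modeler has data $x_1,\dots,x_N$, has settled on a likelihood function $\ell(x|z)$, and is trying out a prior $p$ in the model

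$$p(x)=\int \ell(x|z)\,dp(z).$$

Before spending effort on a richer prior, she would like to know how far her current score is from

$$\inf_{p'}\;-\frac1N\sum_{i=1}^N\log\int \ell(x_i|z)\,dp'(z). \tag{1}$$

Lastras-Montaño (2019) gives two answers. The main theorem of that article identifies (1) with the minimum of a rate-distortion Lagrangian. Its second theorem, which goes back to Lindsay (1983), says that she can gain at most $\sup_z\log c(z)$, where

$$c(z)=\frac1N\sum_{i=1}^N\frac{\ell(x_i|z)}{p(x_i)}.$$

Both answers have a long history. The shortest earlier proof of the equivalence that we know is the double minimization of Blahut (1972), developed for abstract alphabets by Csiszár (1974). It introduces a third objective depending on both a prior and a channel, decomposes it in two ways into KL divergences, and minimizes in both orders. This is also the free energy picture of Neal and Hinton (1998). It underlies the proof of Lastras-Montaño and the later treatments of Huang et al. (2020), Yang et al. (2023) and Yadav et al. (2026). For kernels with values 0 and 1, the same equivalence appears in the theory of graph entropy (Csiszár et al., 1990).

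The lower bound is usually proved separately. One route applies Jensen's inequality to a ratio of two mixtures, as in log-optimal investment (Cover, 1984). Another is the dual bound for rate-distortion functions of Gallager (1968, Theorem 9.4.1) and Berger (1971, Theorem 2.5.3).

The purpose of this article is to show that the ratio used by Gallager and Berger for their dual bound makes the double minimization unnecessary. The ratio is theirs, and our maps between priors and channels are the usual Blahut–Arimoto steps. Our contribution is to keep the ratio whole, for an arbitrary prior and an arbitrary channel, and to bound its expected logarithm from both sides. We first prove the equivalence, then read off the lower bound, and finally compare the argument with the classical one.

## 2 Technical preliminaries

Logarithms are natural. Let $X$ have the empirical distribution $\mu$ of the data, which may contain repetitions. The letter $x$ ranges over the finitely many values with $\mu(x)>0$. The latent space $\mathcal Z$ is any nonempty measurable space, and each $\ell(x|\cdot):\mathcal Z\to[0,\infty)$ is measurable. Fix $\alpha>0$ and write $w(x,z)=\ell(x|z)^\alpha$.

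A *prior* is a probability measure $p$ on $\mathcal Z$. Its objective is

$$F(p)=-E\log m_p(X),\qquad\text{where}\quad m_p(x)=\int w(x,z)\,dp(z).$$

A *channel* $Q$ specifies the law $Q_x$ of $Z$ given $X=x$. Its *output law* is $q=\sum_x\mu(x)Q_x$. Since $\mu(x)Q_x\le q$, there are densities $k(x,\cdot)=dQ_x/dq\le 1/\mu(x)$. By definition $I(X;Z)=E\log k(X,Z)$, and this is finite because $k\log k$ is bounded. The objective of the channel is the Lagrangian

$$L(Q)=I(X;Z)-\alpha E\log\ell(X|Z)=E\log\frac{k(X,Z)}{w(X,Z)}.$$

If $w$ is unbounded, both problems have the same infinite value for a trivial reason, recorded in the Appendix. In the proofs we therefore take $w$ bounded, and zeros are allowed. Then $F$ and $L$ take values in $(-\infty,+\infty]$. We call a prior or channel *admissible* if its objective is finite. Only admissible ones affect the infima.

For an admissible prior, set

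$$c_p(z)=\sum_x\mu(x)\frac{w(x,z)}{m_p(x)}.$$

When $\alpha=1$, this is the function $c$ of the introduction.

## 3 The main mathematical results

**Theorem 1 (the prior problem and the channel problem agree).** *For every $\alpha>0$,*

$$\inf_p\;-\frac1N\sum_{i=1}^N\log\int\ell(x_i|z)^\alpha\,dp(z)\;=\;\inf_Q\;\bigl\{I(X;Z)-\alpha E\log\ell(X|Z)\bigr\}.$$

*When the common value is finite, one infimum is attained if and only if the other is.*

This is Theorem 1 of Lastras-Montaño (2019). We write infima so as to include the case in which there is no minimizer.

### 3.1 Proof of Theorem 1

For any admissible $p$ and $Q$, subtracting the two definitions gives

$$F(p)-L(Q)=E\log W,\qquad W=\frac{w(X,Z)}{m_p(X)\,k(X,Z)},$$

with $0<W<\infty$ almost surely. Jensen's inequality, applied to $1/W$ and to $W$, yields

$$-\log E[1/W]\;\le\;F(p)-L(Q)\;\le\;\log E[W]. \tag{2}$$

In $E[W]$ the density $k$ cancels:

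$$E[W]=\sum_x\mu(x)\int_{\{k(x,\cdot)>0\}}\frac{w(x,z)}{m_p(x)}\,dq(z)\;\le\;\sum_x\mu(x)\frac{m_q(x)}{m_p(x)}. \tag{3}$$

*From a channel to a prior.* Given an admissible $Q$, take $p=q$. This prior is admissible because $w(x,\cdot)>0$ holds $Q_x$-almost surely and $q\ge\mu(x)Q_x$. By (3) we have $E[W]\le1$, so (2) gives $F(p)\le L(Q)$.

*From a prior to a channel.* Given an admissible $p$, take $dQ_x=w(x,\cdot)\,dp/m_p(x)$. This channel is admissible because $w\log w$ is bounded. Its output law is $dq=c_p\,dp$, so $k=w/(m_pc_p)$ wherever $c_p>0$, and $W=c_p(Z)$ almost surely. Hence $E[1/W]=p\{c_p>0\}\le1$, so (2) gives $L(Q)\le F(p)$.

Thus every admissible candidate on either side is matched or beaten by a candidate on the other. The infima are equal, and the two constructions carry minimizers to minimizers. ∎

### 3.2 The lower bound on the negative log likelihood

No further convexity argument is needed. The right side of (3) equals $\int c_p\,dq$, which is at most $\sup_z c_p(z)$. So (2) already says that

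$$L(Q)\ge F(p)-\sup_z\log c_p(z)$$

for every admissible $p$ and $Q$. Taking the infimum over $Q$ and using Theorem 1 proves the following.

**Theorem 2 (room for improvement in a prior).** *Let $\alpha>0$, and let $p$ be a prior with $0<m_p(x)<\infty$ for all $x$. Then*

$$\inf_{p'}F(p')\ge F(p)-\sup_z\log c_p(z).$$

*In particular, for $\alpha=1$,*

$$\inf_{p'}\;-\frac1N\sum_{i=1}^N\log\int\ell(x_i|z)\,dp'(z)\;\ge\;-\frac1N\sum_{i=1}^N\log p(x_i)-\sup_z\log\left(\frac1N\sum_{i=1}^N\frac{\ell(x_i|z)}{p(x_i)}\right).$$

The bound is sharp: the gap $\sup_z\log c_p(z)$ between it and the upper bound $F(p)$ vanishes exactly when $p$ is optimal. For completeness we include the standard verification (Lindsay, 1983). The gap is nonnegative because $\int c_p\,dp=1$. If it is zero, Theorem 2 shows that $p$ is optimal. Conversely, if $p$ is optimal, then for every $z$,

$$0\le\frac{d}{dt}F\bigl((1-t)p+t\delta_z\bigr)\Big|_{t=0^+}=1-c_p(z),$$

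so the gap is zero.

### 3.3 Comparison with the double minimization

Nothing in this subsection is used above. Let $Q^p$ be the channel built from $p$ in Section 3.1. The classical proof introduces

$$J(p,Q)=E\,D_{\mathrm{KL}}(Q_X\Vert p)-E\log w(X,Z)$$

and establishes two decompositions,

$$J(p,Q)=L(Q)+D_{\mathrm{KL}}(q\Vert p),\qquad J(p,Q)=F(p)+E\,D_{\mathrm{KL}}(Q_X\Vert Q^p_X). \tag{4}$$

It then uses the nonnegativity of each remainder to obtain Theorem 1. Theorem 2 takes a third convexity argument.

The proof above dispenses with $J$, with both identities in (4), and with the third argument. They are replaced by a subtraction of definitions and two expectations in which a density cancels.

The reason for the saving is visible in (4). When all its terms are finite, it amounts to splitting our one expectation in two:

$$E\log W=D_{\mathrm{KL}}(q\Vert p)-E\,D_{\mathrm{KL}}(Q_X\Vert Q^p_X).$$

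This splitting requires $q$ to have a density with respect to $p$. That fails in the typical use of Theorem 2, where $p$ is Gaussian and the competing output law has finite support. There, both identities in (4) read $\infty=\infty$. By contrast, $p$ enters $W$ only through the finitely many numbers $m_p(x)$, so (2) and (3) remain informative for mutually singular $p$ and $q$. This is why one estimate serves both theorems.

For Theorem 1 alone, we use concavity of the logarithm once in each direction, as the classical proof does, and the saving is the removal of $J$ and (4). Some such input is to be expected, since each direction contains a form of Gibbs' inequality. For constant $w$, the statement $\inf F\le\inf L$ says that $I(X;Z)\ge0$. When $\mathcal Z$ is the set of data values and $w(x,z)=\mathbf 1\{x=z\}$, the statement $\inf F\ge\inf L$ says that cross entropy is at least the entropy of $\mu$.

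## 4 Conclusions

The equivalence between prior optimization and rate-distortion, and the lower bound on negative log likelihood, both follow from the two-sided estimate (2). The mean of $W$ is at most one when the prior is built from the channel. The mean of $1/W$ is at most one when the channel is built from the prior. For an unrelated pair, the mean of $W$ is at most $\sup_z c_p(z)$.

## Appendix: unbounded likelihoods

Suppose $w(x_0,\cdot)$ is unbounded for some data value $x_0$. An objective of the undefined form $\infty-\infty$ is read as $+\infty$, which is the same as leaving that candidate out of the infimum.

If $w(x,\cdot)$ is identically zero for some $x$, both sides of Theorem 1 are $+\infty$.

Otherwise, choose points $z_x$ with $w(x,z_x)>0$. Let $Q_x=\delta_{z_x}$ and $p=\sum_x\mu(x)\delta_{z_x}$. Since $m_p(x)\ge\mu(x)w(x,z_x)$ and $k(x,\cdot)\le1/\mu(x)$, both $F(p)$ and $L(Q)$ are at most

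$$-\sum_x\mu(x)\log\bigl(\mu(x)\,w(x,z_x)\bigr).$$

Letting $w(x_0,z_{x_0})\to\infty$ with the other points fixed shows that both sides of Theorem 1 are $-\infty$.

Finally, every prior allowed in Theorem 2 has $\sup_z c_p(z)=\infty$, so that bound holds trivially.
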